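# One Lag per Spectral Peak: Forecasting Limits of Spatiotemporal Covariance Neural Networks on High-Dimensional Separable Gaussian Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal covariance neural networks (STVNNs) filter a multivariate time series with its running lag-zero sample covariance. Their theory bounds the distance to an oracle that knows the true covariance. We show that they can outperform this oracle, and we determine by how much. We consider separable Gaussian series whose temporal spectral density is bounded above and away from zero. When the averaging time grows and the effective dimension grows faster, we give an exact formula for the best one-step forecasting loss of fixed-size STVNNs with bounded Lipschitz responses and a node-wise readout. Such networks, with ReLU activations, $L$ layers and memory $T$, can approach the optimal infinite-past forecast if and only if $L(T-1)+1$ is at least the number of spectral peaks that rise above a common level. On some series a memoryless filter explains almost all the variance, while every oracle with a prescribed window explains almost none. For linear filters on independent coordinates with a Lipschitz spectral density, we also obtain the limit at every ratio of samples to dimension. In both regimes, the squared distance between the best filter and the oracle equals its forecasting gain.

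## 1 Introduction

Covariance matrices provide a graph for multivariate data whose structure is unknown [2]. Cavallo, Sabbaqi and Isufi [1] brought this idea to streaming time series. Their spatiotemporal covariance filter (STVF) applies polynomials of the running sample covariance to the last $T$ snapshots, and their STVNN stacks such filters with pointwise nonlinearities. Their main theorem bounds the distance between the online filter and the optimal filter built on the true covariance.

That analysis leaves two questions. First, the true-covariance model is the reference, so any departure from it counts as an error. Is this reference the best that the architecture can do? Second, the architecture omits lagged covariances and relies on its temporal memory instead [1, Remark 1]. How much memory makes up for the omission?

We answer both questions for high-dimensional separable Gaussian series. The true lag-zero covariance of such a series says nothing about its dynamics. The sample covariance, however, is made of past snapshots, and multiplying the current snapshot by it retrieves them, weighted by their autocorrelations. A spatial filter thereby becomes a temporal one.

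**Contributions.** All results concern one-step forecasting under As. 1 below.

- **(C1) Exact limit.** When the effective dimension dominates a growing averaging time, we prove a lower bound for all fixed-size STVNNs with bounded Lipschitz responses and a node-wise readout, however they are trained. Linear filters approach the bound, which is an explicit integral over the level sets of the spectral density (Theorem 1).
- **(C2) Memory threshold.** This limit equals the Wiener–Kolmogorov error exactly when $L(T-1)+1$ reaches the number of spectral peaks (Theorem 2). The gain over the oracle can be almost the whole variance (Section 6).
- **(C3) Limit of stability.** For linear filters, independent coordinates and a Lipschitz spectral density, any such gain remains positive at every finite ratio of samples to dimension (Theorem 3). The gain equals the squared distance from the best filter to the oracle, so no stability bound can make that distance vanish there (Corollary 1).

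## 2 Related Works

**Covariance networks.** Stability bounds relative to the true covariance appear in [1,2] and are reviewed in [3]. Transferability of STVNNs is studied in [4]. The closest successor to [1] is the Kronecker architecture of [5], which adds lagged covariances and has a stability bound of order $T^{3/2}PN/\sqrt{n}$ for $P$-Lipschitz filters in dimension $N$, given $n>NT$ independent windows. These stability results are upper bounds. To our knowledge, no earlier work determines the best achievable forecasting loss of an STVNN or proves that it can beat its oracle.

**High-dimensional PCA.** Passing from the sample covariance to the Gram matrix of the snapshots is standard [6]. Temporal dependence is known to create spurious principal components [7]. The use of an empirical second-moment matrix as a memory also underlies linear attention [8]. Our reduction of nonlinear networks to linear filters follows the spirit of lower bounds for first-order methods [9].

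**Toeplitz operators.** We use the Wiener–Hopf inversion of [10]. Ismagilov and Rosenblum [11,12] showed that the spectral multiplicity of a self-adjoint Toeplitz operator counts the arcs in the level sets of its symbol; see [13] for a modern account. The measures in Definition 1 come from Rosenblum's theory, and the sufficiency half of Theorem 2 can also be derived from his eigenfunctions. Multiplicity alone does not decide whether a particular vector is reachable with too few lags. We compute the distance for the Wiener–Kolmogorov predictor and show that it is then always positive.

## 3 Problem Formulation

Let $m$ be normalized Lebesgue measure on the unit circle, parametrized by $\omega\in(-\pi,\pi]$. For $\mathbf v\in\mathbb R^N$, put $\|\mathbf v\|_N=\|\mathbf v\|/\sqrt N$.

**As. 1.** The series $\mathbf x_t\in\mathbb R^N$, $t\in\mathbb Z$, is centered and Gaussian, with
$$\mathbb E[\mathbf x_t\mathbf x_{t-j}^\top]=r_j\mathbf C,\qquad C_{ii}=1,\qquad r_j=\int e^{ij\omega}f\,dm,\qquad r_0=1.$$
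The density $f$ is even, nonconstant and independent of $N$. Its essential infimum and supremum satisfy $0<f_-<f_+<\infty$.

The stationary synthetic data of [1] have this separable form, apart from the normalization of the variances.

**Online covariance.** We cover both updates of [1], for a stream observed from time 1. The *stationary update* gives the unbiased sample covariance $\hat{\mathbf C}_t$ of $\mathbf x_1,\dots,\mathbf x_t$. The *forgetting update*, started from zero, is
$$\hat{\boldsymbol\mu}_{t+1}=(1-\gamma)\hat{\boldsymbol\mu}_t+\gamma\mathbf x_{t+1},\qquad \hat{\mathbf C}_{t+1}=(1-\gamma)\hat{\mathbf C}_t+\gamma(\mathbf x_{t+1}-\hat{\boldsymbol\mu}_t)(\mathbf x_{t+1}-\hat{\boldsymbol\mu}_t)^\top.$$
For a forecast made at time $t$, the *averaging time* is $n=t$ in the first case and $n=1/\gamma$ in the second. We write filters in terms of $\mathbf A_\tau=(n/N)\hat{\mathbf C}_\tau$. This only rescales the taps, and it keeps the spectrum of order one.

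**Architecture.** An STVF of memory $T$ and order $K$ outputs $\sum_{j<T}h_j(\mathbf A_t)\mathbf x_{t-j}$, where the responses $h_j$ are polynomials of degree at most $K$. An STVNN has input $\mathbf z^0_\tau=\mathbf x_\tau$ and layers
$$[\mathbf z^l_\tau]_a=\sigma\Big(\sum_b\sum_{j<T}h^l_{abj}(\mathbf A_\tau)[\mathbf z^{l-1}_{\tau-j}]_b\Big),\qquad l=1,\dots,L,$$
where $\sigma$ is a fixed Lipschitz activation. The class $\mathcal N(L,T,F,P)$ consists of the networks with:

- at most $F$ features per layer;
- responses of any order, satisfying $|h|,|h'|\le P$ on $[0,5f_+]$;
- an MLP readout shared by all nodes, with depth and width at most $F$, activation $\sigma$, a linear last layer, and parameters bounded by $P$.

The loss of a forecast $\mathbf z$ is $\mathcal L(\mathbf z)=\|\mathbf x_{t+1}-\mathbf z\|_N^2$.

**Benchmarks.** For a finite positive measure $\nu$ on the circle, define
$$\mathcal E_M(\nu)=\min\Big\{\int|p|^2d\nu:\ p\in\mathbb C[z],\ \deg p\le M,\ p(0)=1\Big\}.$$
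We identify densities with measures. By separability, the conditional mean of $\mathbf x_{t+1}$ given the last $M$ snapshots is $\mathbf z^\circ=\sum_{j<M}\phi^\circ_j\mathbf x_{t-j}$, with scalar coefficients. Its expected loss is $\mathcal E_M(f)$. We call it the *oracle of window $M$*. Conditioning on the whole past gives the Wiener–Kolmogorov error $\mathcal E_\infty=\exp\int\log f\,dm$ [14].

*Remark 1.* No fixed function of the last $M$ snapshots has expected loss below $\mathcal E_M(f)$. This covers an STVNN run on the true $\mathbf C$, with $M=L(T-1)+1$. It also covers temporal PCA and the networks of [5] with window $M$, run on the true lagged covariances. Since $\mathbf z^\circ$ is an STVF of order zero, it is the best true-covariance STVF of memory $M$.

## 4 The Sample Covariance as a Temporal Filter

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, indexed by lags. For $u\in\ell^2$, put $\mathbf Xu=\sum_ju_j\mathbf x_{t-j}$, with convergence in mean square. Define
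$$\Gamma=(r_{i-j})_{i,j\ge0},\qquad \rho=(r_1,r_2,\dots),\qquad\phi=\Gamma^{-1}\rho,\qquad\|u\|_\Gamma^2=u^*\Gamma u.$$
Then $\mathbf x_{t+1}=\mathbf X\phi+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is independent of the past, and
$$\mathbb E\,\mathcal L(\mathbf Xu)=\mathcal E_\infty+\|\phi-u\|_\Gamma^2.\tag{1}$$
We will show that $\mathbf A_t\mathbf Xu$ is close to $\mathbf X\Gamma u$ in high dimension. The relevant space of temporal filters is therefore
$$\mathcal K_M=\overline{\operatorname{span}}\{\Gamma^ke_j:\ k\ge0,\ j<M\}.$$

For a bounded real function $\chi$ on the circle, let $\chi^\sharp(z)=\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\chi\,dm$. This function is analytic in the disk, and its real part is the Poisson integral of $\chi$.

**Definition 1 (Peak number and level measures).** For $\lambda\in(f_-,f_+)$, let $J_\lambda=\{f<\lambda\}$. Let $\kappa_\lambda$ be the least number of arcs whose union is $J_\lambda$ up to a null set, or $\infty$ if there is no such finite union. The *peak number* $\kappa(f)$ is the least $M\le\infty$ such that $\kappa_\lambda\le M$ for almost every $\lambda$. The *level measure* $\nu_\lambda$ is the measure whose Poisson integral is the positive harmonic function $\operatorname{Im}\exp(i\pi\mathbf 1_{J_\lambda}^\sharp)$.

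The complement of $J_\lambda$ also has $\kappa_\lambda$ arcs. Thus $\kappa(f)$ counts the peaks that rise above a common level, with peaks at $\omega$ and $-\omega$ counted separately.

**Definition 2 (Limit loss).** With $g(\lambda)=\exp\int\log|f-\lambda|\,dm$, set
$$\mathcal R_M=\mathcal E_\infty+\frac1\pi\int_{f_-}^{f_+}\frac{g(\lambda)}{\lambda}\,\mathcal E_M(\nu_\lambda)\,d\lambda.\tag{2}$$

**Proposition 1.** *Under As. 1, for every $M\ge1$,*
$$\mathcal R_M=\mathcal E_\infty+\min_{u\in\mathcal K_M}\|\phi-u\|_\Gamma^2.$$
*In particular, $\mathcal E_\infty\le\mathcal R_M\le\mathcal E_M(f)$.*

*Proof.* See Appendix A.

## 5 Forecasting and Stability Analysis

### 5.1 Forecasting limit of STVNN

**As. 2.** We have $t\to\infty$, $n\to\infty$ and $n\|\mathbf C\|/N\to0$.

That is, the effective dimension $N/\|\mathbf C\|$ dominates the averaging time. The matrix $\mathbf C$ is otherwise arbitrary.

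**Theorem 1.** *Let As. 1–2 hold, with either covariance update. Fix $L,T\ge1$ and $\varepsilon>0$, and put $M=L(T-1)+1$.*

*(i) For all fixed $F$ and $P$, with probability tending to one, every network in $\mathcal N(L,T,F,P)$ has loss at least $\mathcal R_M-\varepsilon$.*

*(ii) There is an STVF of memory $M$, with responses depending only on $f,M,\varepsilon$, whose loss converges in probability to a constant below $\mathcal R_M+\varepsilon$. If $\sigma$ is a ReLU or leaky ReLU, a network in $\mathcal N(L,T,2M,P)$ computes this filter for some fixed $P$.*

*Proof.* See Appendix B.

**Theorem 2.** *Under As. 1, for every $M\ge1$,*
$$\mathcal R_M=\mathcal E_\infty\quad\Longleftrightarrow\quad M\ge\kappa(f).$$
*If $f$ is nonincreasing on $[0,\pi]$, then $\kappa(f)=1$ and $\phi=h^\star(\Gamma)e_0$, where $h^\star(\lambda)=g(\lambda)/\lambda$.*

*Proof.* See Appendix A.

Three consequences deserve comment.

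*Temporal memory.* The oracle is optimal only when the series is autoregressive of order at most $M$. On the sample covariance, it suffices that $M$ reach the number of peaks, even when the optimal predictor involves infinitely many lags. The condition is also necessary for every $f$, with no exceptional cases.

*Depth and nonlinearity.* Depth matters only through $L(T-1)+1$. Below the threshold, no fixed width, slope bound or activation removes the excess loss in (2).

*Parameter updates.* The event in Theorem 1(i) covers the whole class at once. The bound therefore holds for every training rule that stays in the class, including rules that see $\mathbf x_{t+1}$.

### 5.2 Sample size proportional to dimension

The gain does not require more variables than samples. For $y>0$ and $\operatorname{Im}w>0$, let $s(w)$ be the unique solution in the upper half-plane of the Marchenko–Pastur equation [15]
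$$w=-\frac1s+y\int\frac{f}{1+sf}\,dm,\tag{3}$$
and put $\zeta(w)=-1/s(w)$. Both functions are analytic maps into the upper half-plane, so they have finite nonzero boundary values $s(\lambda),\zeta(\lambda)$ almost everywhere. For $\zeta\notin[f_-,f_+]$, define
$$a_\zeta(z)=1-\sum_{j\ge0}[(\Gamma-\zeta)^{-1}\rho]_j\,z^{j+1}.$$

**Theorem 3.** *Let As. 1 hold with $\mathbf C=\mathbf I$ and $f$ Lipschitz. Use the stationary update, and let $t,N\to\infty$ with $t/N\to y\in(0,\infty)$. The loss of each fixed STVF of memory $T$ converges in probability. The infimum of these limits over all orders and taps is*
$$\mathcal R_T^y=\mathcal E_\infty+\frac1\pi\int_0^\infty\operatorname{Im}s(\lambda)\,\Big[\mathcal E_T\big(f|a_{\zeta(\lambda)}|^2\big)-\mathcal E_\infty\Big]d\lambda.\tag{4}$$
*If $\mathcal R_T<\mathcal E_T(f)$, then $\mathcal E_\infty<\mathcal R_T^y<\mathcal E_T(f)$ for every $y$.*

*Proof.* See Appendix C.

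### 5.3 Distance to the oracle

**Corollary 1.** *Let $\mathbf z^{(K)}$ be the output of an STVF with the least limiting loss among those of memory $T$ and order $K$. Let $\mathbf z^\circ$ be the oracle of window $T$. Under As. 1–2,*
$$\lim_{K\to\infty}\ \operatorname{plim}\|\mathbf z^{(K)}-\mathbf z^\circ\|_N^2=\mathcal E_T(f)-\mathcal R_T,$$
*where plim is the limit in probability. Under the hypotheses of Theorem 3, the same holds with $\mathcal R_T^y$.*

*Proof.* Appendices B and C show that all normalized inner products among $\mathbf x_{t+1}$ and the vectors $\mathbf A_t^k\mathbf x_{t-j}$ converge to constants. In the limiting inner product, $\mathbf z^{(K)}$ is the projection of $\mathbf x_{t+1}$ onto a subspace containing $\mathbf z^\circ$. By Pythagoras, their squared distance is the difference of their losses. Let $K\to\infty$. ∎

**Comparison with stability bounds.** Corollary 1 evaluates the distance studied in [1, Theorem 1] when both filters have their population-optimal taps. It does not contradict the bounds of [1,5], which do not vanish in these regimes, but it limits how far they can be improved. Whenever $\mathcal R_T<\mathcal E_T(f)$ in Theorem 3, no fixed number of samples per variable makes this distance vanish. In that case, requiring agreement with the oracle also gives up forecasting accuracy.

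## 6 Examples

**ARMA series.** For an ARMA$(p,q)$ density satisfying As. 1, $f-\lambda$ has the sign of a nonzero trigonometric polynomial of degree at most $\max(p,q)$. Hence $\kappa(f)\le\max(p,q)$, and this much memory suffices under As. 2.

For the moving average $f=1+2r\cos\omega$ with $0<r<1/2$, we have $\rho=re_0$ and $h^\star(\lambda)=r/\lambda$. The operator $\Gamma$ is tridiagonal, so the vectors $\Gamma^ke_j$ with $k\le K$ and $j<T$ span the first $T+K$ lags. Under As. 2, the best filter of order $K$ has limiting loss $\mathcal E_{T+K}(f)$: each spatial hop supplies one more lag. This series is not a finite autoregression, so the strict inequalities of Theorem 3 hold for every $T$.

**Almost the whole variance can be gained.** Let $f=e^{-1/\delta^2}$ on the arc of measure $\delta$ centered at $\pi$. Elsewhere, let $f$ equal the constant $c_\delta$ that makes $r_0=1$. As $\delta\to0$, we have $f\to1$ in $L^1$, so $\mathcal E_M(f)\to1$ for each fixed $M$. Yet $\kappa(f)=1$, and
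$$\mathcal R_1=\mathcal E_\infty=e^{-1/\delta}c_\delta^{1-\delta}\to0.$$
Given $M$ and $\varepsilon$, there is thus a series on which every model in Remark 1 has expected loss above $1-\varepsilon$, while under As. 2 an STVF with $T=1$ has limiting loss below $\varepsilon$. The distance in Corollary 1 can likewise approach the norm of the signal.

**One missing lag can cost almost the whole variance.** Take the seasonal autoregression $\mathbf x_{t+1}=\alpha\mathbf x_{t-M}+\boldsymbol\epsilon_{t+1}$, with $0<\alpha<1$. Here $\Gamma$ preserves the residue classes of lags modulo $M+1$, so $\phi=\alpha e_M$ is $\Gamma$-orthogonal to $\mathcal K_M$. Thus $\mathcal R_M=1$, whereas $\mathcal R_{M+1}=1-\alpha^2$. The networks of Theorem 1(i) asymptotically do no better than predicting zero, although their covariance estimate contains $\mathbf x_{t-M}$.

## 7 Conclusion

On high-dimensional separable Gaussian series, the sample covariance serves an STVNN as a temporal memory. For fixed-size networks with bounded Lipschitz responses and a node-wise readout, formula (2) gives the exact value of this memory, and one lag per spectral peak is necessary and sufficient to approach the optimal forecast. Our results are asymptotic. They show that good taps exist, but not that online gradient descent finds them. We leave open nonseparable series, slopes that grow with the averaging time, and nonlinear networks in the proportional regime.

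## A Proofs of Proposition 1 and Theorem 2

Identify a complex sequence $u\in\ell^2$ with $u(z)=\sum_ju_jz^j$ in the Hardy space $H^2$. Then $\Gamma u$ is the projection of $fu$ onto $H^2$, and $\|u\|_\Gamma^2=\int|u|^2f\,dm$. The shift $S$, which multiplies by $z$, is an isometry for both $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

We use Rosenblum's theorem that a Toeplitz operator with a bounded, real, nonconstant symbol has purely absolutely continuous spectrum, equal to $[f_-,f_+]$ [13, Theorem 3.5 and Corollary 3.10].

### A.1 Two elementary facts

**Lemma 1.** *The support of $\nu_\lambda$ has $\kappa_\lambda$ points. Consequently, $\mathcal E_M(\nu_\lambda)=0$ if and only if $M\ge\kappa_\lambda$.*

*Proof.* Put $\Psi=\exp(i\pi\mathbf 1_{J_\lambda}^\sharp)$. Its boundary values are negative almost everywhere on $J_\lambda$ and positive almost everywhere off it. If $J_\lambda$ consists of finitely many arcs $(\alpha_k,\beta_k)$ with disjoint closures, integration gives
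$$\Psi(z)=e^{i\pi m(J_\lambda)}\prod_k\frac{1-ze^{-i\beta_k}}{1-ze^{-i\alpha_k}}.$$
This is real on the circle away from its poles, so $\nu_\lambda$ is carried by the poles. By the Herglotz representation, each pole has positive mass.

Conversely, if $\nu_\lambda$ has finite support, that representation makes $\Psi$ rational. Then $J_\lambda=\{\Psi<0\}$ is a finite union of arcs up to a null set.

Finally, a polynomial of degree at most $M$ with $p(0)=1$ can vanish on a subset of the circle exactly when the subset has at most $M$ points. ∎

**Lemma 2.** *Let $D(\lambda)$ be an integrable, real, positive semidefinite $(M+1)\times(M+1)$ matrix function on a compact interval. With the infimum taken over $M$-tuples of real polynomials,*
$$\inf_h\int(1,-h)D(1,-h)^\top d\lambda=\int\min_{c\in\mathbb R^M}(1,-c)D(1,-c)^\top d\lambda.$$

*Proof.* The inequality $\ge$ is immediate. The pseudoinverse gives a measurable pointwise minimizer $c(\lambda)$. Replace it by zero where $\|c(\lambda)\|>k$. The resulting integrand is at most the first diagonal entry of $D$, so its integral tends to the right-hand side as $k\to\infty$. Bounded measurable functions can be approximated by polynomials in $L^2(\operatorname{tr}D\,d\lambda)$. ∎

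### A.2 Resolvent identities

Write $Q=Q_\zeta=(\Gamma-\zeta)^{-1}$, so that $a_\zeta=e_0-SQ\rho$. Let $c_\zeta=1-\zeta-\rho^\top Q\rho$ and $\mathcal V=\operatorname{span}\{Qe_j:j<M\}$.

**Lemma 3.** *For $\zeta\notin[f_-,f_+]$, we have $c_\zeta\ne0$, $Qe_0=a_\zeta/c_\zeta$, and*
$$\det\operatorname{Gram}(Qe_j)_{j<M}=|c_\zeta|^{-2M}\det\operatorname{Gram}(S^ja_\zeta)_{j<M},\tag{5}$$
$$\operatorname{dist}^2(Q\rho,\mathcal V)=\mathcal E_M(|a_\zeta|^2)-1,\tag{6}$$
$$\operatorname{dist}_\Gamma^2(\zeta Q\phi,\mathcal V)=\mathcal E_M(f|a_\zeta|^2)-\mathcal E_\infty.\tag{7}$$

*Proof.* The Toeplitz structure gives $\Gamma e_0=e_0+S\rho$ and $\Gamma S=S\Gamma+e_0\rho^\top$. Hence $(\Gamma-\zeta)a_\zeta=c_\zeta e_0$, and $c_\zeta\ne0$ because $a_\zeta\neq0$. They also give
$$Qe_{j+1}=SQe_j-(\rho^\top Qe_j)Qe_0.$$
By induction, $c_\zeta Qe_j$ equals $S^ja_\zeta$ plus a combination of lower shifts of $a_\zeta$. This proves (5), and shows that $S\mathcal V=\operatorname{span}\{z^ja_\zeta:1\le j\le M\}$.

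Since $SQ\rho=1-a_\zeta$, the left side of (6) is the minimum of $\|pa_\zeta-1\|^2$ over $\deg p\le M$ and $p(0)=1$. The constant term of $pa_\zeta$ is 1, so $\|pa_\zeta-1\|^2=\|pa_\zeta\|^2-1$. This proves (6).

For (7), note that $\zeta Q\phi=Q\rho-\phi$. Its shift is $a_0-a_\zeta$, where $a_0=e_0-S\phi$ is the case $\zeta=0$. We have $\Gamma a_0=c_0e_0$ with $c_0=1-\rho^\top\Gamma^{-1}\rho=\mathcal E_\infty$. Therefore $\|pa_\zeta-a_0\|_\Gamma^2=\|pa_\zeta\|_\Gamma^2-\mathcal E_\infty$, and minimizing over $p$ gives (7). ∎

Now let $\zeta=\lambda+i\eta$ with $\eta>0$, and write $f-\zeta=e^{\chi-i\theta}$. The functions $\chi,\theta$ are real, even and bounded, and $\delta\le\theta\le\pi-\delta$ for some $\delta>0$.

**Lemma 4.** *Let $\nu_\zeta=\operatorname{Im}e^{i\theta^\sharp}dm$. Its Poisson integral is $\operatorname{Im}e^{i\theta^\sharp}$, and*
$$c_\zeta=\exp\int(\chi-i\theta)\,dm,\qquad e_0^\top Q\rho=\int(\chi-i\theta)\cos\omega\,dm,\qquad \eta|a_\zeta|^2dm=|c_\zeta|\,d\nu_\zeta.$$

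*Proof.* The bounds $|e^{\pm i\theta^\sharp}|\le\pm\operatorname{Im}e^{\pm i\theta^\sharp}/\sin\delta$ provide harmonic majorants. Hence $e^{\pm i\theta^\sharp}\in H^1$, which gives the Poisson representation. Also, $b=\exp(-(\chi^\sharp-i\theta^\sharp)/2)$ and $1/b$ belong to $H^2$.

By evenness, $\chi^\sharp$ and $\theta^\sharp$ have real Taylor coefficients. On the circle, this gives $(f-\zeta)b(z)=1/b(\bar z)$. The projection of the right side onto $H^2$ is the constant $1/b(0)$, so $Qe_0=b(0)b$. Comparing with Lemma 3 yields $c_\zeta=b(0)^{-2}$ and $a_\zeta=b/b(0)$. The first two identities follow, using $e_0^\top Q\rho=-a_\zeta'(0)$.

Finally, $\eta=e^\chi\sin\theta$, so on the circle $\eta|b|^2=|e^{i\theta^\sharp}|\sin\theta=\operatorname{Im}e^{i\theta^\sharp}$. ∎

### A.3 Passing to the real axis

*Proof of Proposition 1.* Let $D(\lambda)$ be the density of the matrix spectral measure of $\Gamma$ for the vectors $\rho,e_0,\dots,e_{M-1}$. By Fatou's theorem, for almost every $\lambda$,
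$$D(\lambda)=\lim_{\eta\downarrow0}\frac\eta\pi\operatorname{Gram}(Q\rho,Qe_0,\dots,Qe_{M-1}).$$
These Gram matrices are real, because $Q^*Q$ is a real operator. Let $d_M(\lambda)=\min_c(1,-c)D(\lambda)(1,-c)^\top$. Replacing $\rho$ by $\phi=\Gamma^{-1}\rho$ divides the first row and the first column of $D$ by $\lambda$. The spectral theorem and Lemma 2 therefore give
$$\min_{u\in\mathcal K_M}\|\phi-u\|_\Gamma^2=\int_{f_-}^{f_+}\frac{d_M(\lambda)}{\lambda}\,d\lambda.\tag{8}$$

For almost every $\lambda$, we have $m\{f=\lambda\}=0$ and $g(\lambda)>0$, the latter by Fubini's theorem. Fix such a $\lambda$ and let $\eta\downarrow0$. Monotone convergence gives $|c_\zeta|\to g(\lambda)$. Moreover, $\theta\to\pi\mathbf 1_{J_\lambda}$ boundedly almost everywhere, so $\theta^\sharp\to\pi\mathbf 1_{J_\lambda}^\sharp$ locally uniformly. Every Fourier coefficient of $\nu_\zeta$ thus converges to that of $\nu_\lambda$.

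By Lemmas 3 and 4,
$$\eta\operatorname{dist}^2(Q\rho,\mathcal V)=|c_\zeta|\,\mathcal E_M(\nu_\zeta)-\eta,\tag{9}$$
$$\det\big[\eta\operatorname{Gram}(Qe_j)_{j<M}\big]=|c_\zeta|^{-M}\det\operatorname{Gram}_{L^2(\nu_\zeta)}(z,\dots,z^M).$$
Suppose $M\le\kappa_\lambda$. By Lemma 1, both determinants have positive limits. The two minima in (9) are Schur complements with respect to these blocks, so we may pass to the limit:
$$\pi d_M(\lambda)=g(\lambda)\,\mathcal E_M(\nu_\lambda).\tag{10}$$
If $\kappa_\lambda$ is finite, both sides vanish at $M=\kappa_\lambda$. They are nonnegative and nonincreasing in $M$, so (10) also holds for $M>\kappa_\lambda$. Substituting into (8) proves the formula. The inequality $\mathcal R_M\le\mathcal E_M(f)$ follows from $\phi^\circ\in\mathcal K_M$ and (1). ∎

*Proof of Theorem 2.* Since $g>0$ almost everywhere, Lemma 1 shows that the integral in (2) vanishes exactly when $\kappa_\lambda\le M$ almost everywhere.

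If $f$ is nonincreasing on $[0,\pi]$, then $J_\lambda$ is a single arc $\{|\omega|>\omega_\lambda\}$ with $0<\omega_\lambda<\pi$. For almost every $\lambda$, Lemma 4 gives
$$\operatorname{Im}(e_0^\top Q\rho)\to\sin\omega_\lambda,\qquad\operatorname{Im}(e_0^\top Qe_0)\to\frac{\sin\omega_\lambda}{g(\lambda)}.$$
So the minimum $d_1(\lambda)=0$ is attained at $c=g(\lambda)$. As $g$ is bounded on the spectrum, $\rho=g(\Gamma)e_0$. Apply $\Gamma^{-1}$. ∎

## B Proof of Theorem 1

All random limits are in probability. Write $\mathbf v\approx\mathbf v'$ if $\|\mathbf v-\mathbf v'\|_N\to0$. Let $\Pi_j$ be the projection of $\ell^2$ onto the lags at least $j$.

### B.1 Covariance updates

For each fixed $j\ge0$, we claim that $\mathbf A_{t-j}=\mathbf XW_j\mathbf X^\top/N$, where $W_j$ is deterministic, positive semidefinite and supported on the first $t$ lags. Moreover, eventually,
$$\|W_j\|\le4,\qquad\operatorname{tr}W_j\le4n,\qquad\text{and }W_j\to\Pi_j\text{ strongly}.\tag{11}$$

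For the stationary update, $W_j=\frac{t}{t-j-1}(\Pi_j-\Pi_t-oo^\top)$, where $o$ is the normalized indicator of the lags $j,\dots,t-1$. Since $o\to0$ weakly, (11) follows.

For the forgetting update, $W_j=(I-\Pi_t)B\Delta_jB^\top(I-\Pi_t)$, where
$$B=I-\gamma\sum_{k\ge0}(1-\gamma)^kS^{k+1},\qquad\Delta_j=\operatorname{diag}\big((1-\gamma)^{i-j}\mathbf 1_{i\ge j}\big)_{i\ge0}.$$
Here $\|B\|\le2$, $\operatorname{tr}\Delta_j=n$, and $\Delta_j\to\Pi_j$ strongly. Each row and column of $B-I$ has squared norm at most $\gamma$, so $B$ and $B^\top$ tend strongly to $I$. This proves (11).

Put $\mathbf Y=\mathbf XW_j^{1/2}$ and $\Sigma=W_j^{1/2}\Gamma W_j^{1/2}$. Then $\mathbf Y$ has the law of $\mathbf C^{1/2}\mathbf Z\Sigma^{1/2}$ for a standard Gaussian matrix $\mathbf Z$. The Chevet–Gordon inequality [16, Proposition 10.1] and the Gaussian Poincaré inequality give
$$\mathbb E\|\mathbf Y\|\le\sqrt{N\|\Sigma\|}+\sqrt{\|\mathbf C\|\operatorname{tr}\Sigma},\qquad\operatorname{Var}\|\mathbf Y\|\le\|\mathbf C\|\,\|\Sigma\|.\tag{12}$$
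By (11) and As. 2, $\|\mathbf A_{t-j}\|=\|\mathbf Y\|^2/N\le5f_+$ with probability tending to one.

### B.2 Effect of one covariance shift

Take finitely many linear combinations of snapshots with deterministic scalar coefficients, and let $\xi_i$ collect their entries at node $i$. For every square-integrable function $\Psi$,
$$\operatorname{Var}\Big(\frac1N\sum_i\Psi(\xi_i)\Big)\le\frac{\|\mathbf C\|}{N}\,\mathbb E\,\Psi(\xi_1)^2.\tag{13}$$
To see this, change variables so that $\mathbb E\,\xi_i\xi_{i'}^\top=C_{ii'}I$. The Hermite expansion $\Psi=\sum_k\Psi_k$ gives
$$\operatorname{Cov}(\Psi(\xi_i),\Psi(\xi_{i'}))=\sum_{k\ge1}\|\Psi_k\|^2C_{ii'}^k.$$
The sum $\sum_{i,i'}C_{ii'}^k$ equals $\mathbf 1^\top\mathbf C\mathbf 1$ for $k=1$ and is at most $\operatorname{tr}\mathbf C^2$ for $k\ge2$. Both are at most $N\|\mathbf C\|$.

Call a signal *admissible* if it is $\approx\psi(\mathbf Xu_1,\dots,\mathbf Xu_d)$ for fixed $u_1,\dots,u_d\in\mathcal K_M$ and a fixed Lipschitz function $\psi$ applied node by node.

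**Lemma 5.** *If $\mathbf v$ is admissible and $j<M$, then $\mathbf A_{t-j}\mathbf v$ is admissible. If $\mathbf v\approx\mathbf Xu$ with $u\in\mathcal K_M$, then $\mathbf A_t\mathbf v\approx\mathbf X\Gamma u$.*

*Proof.* Since $\|\mathbf A_{t-j}\|$ is bounded in probability, we may assume $\mathbf v=\psi(\mathbf Xu_1,\dots,\mathbf Xu_d)$. We may also take the $u_k$ to be $\Gamma$-orthonormal. Put
$$u=\sum_k\mathbb E[v_1(\mathbf Xu_k)_1]\,u_k\in\mathcal K_M.$$
If $q$ is $\Gamma$-orthogonal to every $u_k$, then $(\mathbf Xq)_i$ is centered and independent of $v_i$. Decomposing an arbitrary $q\in\ell^2$ accordingly gives $\mathbb E[(\mathbf Xq)_iv_i]=q^\top\Gamma u$. Hence $\mathbb E[\mathbf Y^\top\mathbf v/N]=W_j^{1/2}\Gamma u$.

Apply (13) to each coordinate of $\mathbf Y^\top\mathbf v/N$, and then Cauchy–Schwarz:
$$\mathbb E\Big\|\frac{\mathbf Y^\top\mathbf v}{N}-W_j^{1/2}\Gamma u\Big\|^2\le\frac{\|\mathbf C\|}{N}\sum_k\mathbb E[Y_{1k}^2v_1^2]\le\frac{\|\mathbf C\|}{N}\sqrt{3\,\mathbb Ev_1^4}\,\operatorname{tr}\Sigma.$$
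This tends to zero, because $\operatorname{tr}\Sigma\le4nf_+$. Multiplying by $\mathbf Y$, whose norm is $O_P(\sqrt N)$, gives $\mathbf A_{t-j}\mathbf v\approx\mathbf XW_j\Gamma u$.

Since $\mathbb E\|\mathbf Xq\|_N^2\le f_+\|q\|^2$, the strong convergence in (11) gives $\mathbf XW_j\Gamma u\approx\mathbf X\Pi_j\Gamma u$. The space $\mathcal K_M$ is $\Gamma$-invariant and contains $e_0,\dots,e_{j-1}$, so it contains $\Pi_j\Gamma u$. The last claim is the case of linear $\psi$ and $j=0$. ∎

### B.3 Lower bound

First fix one network. Unrolled in time, it is a finite circuit with inputs $\mathbf x_t,\dots,\mathbf x_{t-M+1}$, which are admissible. Its operations are affine combinations, node-wise Lipschitz maps, and multiplications by $\mathbf A_{t-j}$ with $j<M$. All of them preserve admissibility, so the output is $\approx\psi(\mathbf Xu_1,\dots,\mathbf Xu_d)$ with $u_k\in\mathcal K_M$.

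By (13), the loss converges to the mean squared error of this predictor at one node. Gaussian conditional means are linear, so by (1) and Proposition 1 this error is at least
$$\mathcal E_\infty+\operatorname{dist}_\Gamma^2(\phi,\operatorname{span}\{u_k\})\ge\mathcal R_M.$$

To make the bound uniform, consider the event that $\|\mathbf A_{t-j}\|\le5f_+$ for $0\le j<M$ and $\|\mathbf x_{t-j}\|_N\le2$ for $-1\le j<M$. Its probability tends to one. On this event,
$$\|h(\mathbf A_{t-j})-\tilde h(\mathbf A_{t-j})\|\le\sup_{[0,5f_+]}|h-\tilde h|.$$
Induction over the layers then bounds all signals by a constant. It also shows that changing each response and readout parameter by at most $\delta$ changes the loss by at most $c\delta$, where $c$ depends only on $L,T,F,P,\sigma$.

By Arzelà–Ascoli, the class has a finite $\delta$-net that is independent of $N$ and $t$. Take $\delta=\varepsilon/(2c)$. With probability tending to one, every member of the net has loss at least $\mathcal R_M-\varepsilon/2$. This proves (i). The argument is unchanged if each occurrence of a filter in the unrolled circuit has its own response, as happens under online training.

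### B.4 Achievability

By Proposition 1, there are polynomials $h_j$ such that $u=\sum_{j<M}h_j(\Gamma)e_j$ satisfies $\mathcal E_\infty+\|\phi-u\|_\Gamma^2<\mathcal R_M+\varepsilon$. Lemma 5 gives $\mathbf A_t^k\mathbf x_{t-j}\approx\mathbf X\Gamma^ke_j$. By (13), all normalized inner products among these vectors and $\mathbf x_{t+1}$ converge. In particular, the loss of the filter converges to (1).

A ReLU or leaky ReLU with negative slope $\alpha\ge0$ satisfies $\sigma(x)-\sigma(-x)=(1+\alpha)x$. Using constant responses, layer $l<L$ can therefore store $\sigma(\pm\mathbf x_{\tau-j})$ for all $j\le l(T-1)$. The last layer has access to all $M$ snapshots and computes $\sigma(\pm\sum_jh_j(\mathbf A_t)\mathbf x_{t-j})$. A linear readout recovers the filter. This proves (ii). ∎

## C Proof of Theorem 3

Let $\mathbf X_t=[\mathbf x_t,\dots,\mathbf x_1]$ and $G=\mathbf X_t^\top\mathbf X_t/N$. The rows of $\mathbf X_t$ are independent Gaussian vectors with covariance $\Gamma_t=(r_{i-j})_{i,j<t}$. By Szegő's theorem [14], the eigenvalue distribution of $\Gamma_t$ tends to the law of $f$ under $m$.

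We use the following deterministic equivalent [17, Theorem 1]. For deterministic vectors $u,v$ of bounded norm and fixed $w$ with $\operatorname{Im}w>0$,
$$u^\top(G-w)^{-1}v+w^{-1}u^\top(I+s(w)\Gamma_t)^{-1}v\to0.\tag{14}$$
By (12), $\|G\|$ is below a fixed constant with probability tending to one. Convergence of Stieltjes transforms therefore gives convergence of all moments.

**Limit measures.** Apply (14) to the truncations of fixed real $u,v\in\ell^2$. Since $\Gamma_t\to\Gamma$ strongly,
$$u^\top G(G-w)^{-1}v\to u^\top\Gamma Q_{\zeta(w)}v.\tag{15}$$
The right side is thus the Stieltjes transform of a compactly supported signed measure $\mu_{u,v}$ on $[0,\infty)$, and $u^\top G^{k+1}v\to\int\lambda^kd\mu_{u,v}$ for every $k\ge0$.

Taking imaginary parts in (3) gives
$$\operatorname{Im}w=\operatorname{Im}\zeta\,\Big(1-y\int\frac{f^2}{|f-\zeta|^2}\,dm\Big),$$
so the integral is less than $1/y$. If $|\zeta-f(\omega_0)|=\delta\le1$, then integrating over $|\omega-\omega_0|\le\delta$ bounds it below by $f_-^2/[\pi(1+\operatorname{Lip}f)^2\delta]$. Hence $\zeta(w)$ stays a fixed distance from $[f_-,f_+]$, the range of $f$.

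The transforms in (15) are therefore bounded, and the measures are absolutely continuous. Since $\operatorname{Im}\zeta=|\zeta|^2\operatorname{Im}s$, their densities are
$$\frac{d\mu_{u,v}}{d\lambda}=\frac{\operatorname{Im}s(\lambda)}{\pi}\,\langle\zeta Q_\zeta u,\zeta Q_\zeta v\rangle_\Gamma,\qquad\zeta=\zeta(\lambda).\tag{16}$$

**Mean subtraction.** We have $\mathbf A_t^k\mathbf x_{t-j}=\mathbf X_t(W_0G)^ke_j$, where $W_0=\frac t{t-1}(I-oo^\top)$. The vector $(I+s\Gamma_t)^{-1}e_j$ converges in $\ell^2$, while $o\to0$ weakly. By (14), $o^\top G^ke_j\to0$ for every $k$. Induction on $k$ now gives $\mathbf A_t^k\mathbf x_{t-j}\approx\mathbf X_tG^ke_j$.

**Limit loss.** We also have $\mathbf x_{t+1}\approx\mathbf X_t\phi+\boldsymbol\epsilon$, with $\phi$ truncated. The entries of $\boldsymbol\epsilon$ are independent of each other and of $\mathbf X_t$, with variance $\mathcal E_\infty$. So all the normalized inner products used in Corollary 1 converge, and the filter with responses $h=(h_0,\dots,h_{T-1})$ has limiting loss
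$$\mathcal E_\infty+\int(1,-h)D^y(1,-h)^\top d\lambda.$$
Here $D^y$ is the matrix of densities (16) for $\phi,e_0,\dots,e_{T-1}$. Lemma 2 and (7) yield (4).

**Strict inequalities.** Suppose $\mathcal R_T<\mathcal E_T(f)$. Then $\phi\notin\operatorname{span}\{e_j:j<T\}$. Since $\zeta Q_\zeta$ is injective, (7) shows that the bracket in (4) is positive almost everywhere. Also, $\operatorname{Im}s>0$ on a set of positive measure, because $\mu_{e_0,e_0}$ has mass $\operatorname{plim}G_{00}=1$. Hence $\mathcal R_T^y>\mathcal E_\infty$.

The constant responses $\phi_j^\circ$ have limiting loss $\mathcal E_T(f)$. Suppose they were optimal, and put $q=\phi-\phi^\circ$. The first-order conditions say that all moments of $\mu_{q,e_j}$ vanish for $j<T$. By (15), $q^\top\Gamma Q_{\zeta(w)}e_j=0$ throughout the upper half-plane.

The function $\zeta(w)$ is analytic and nonconstant, so $q^\top\Gamma Q_\zeta e_j=0$ for all $\zeta\notin[f_-,f_+]$. Expanding at infinity shows that $q$ is $\Gamma$-orthogonal to $\mathcal K_T$. Proposition 1 then gives $\mathcal R_T=\mathcal E_T(f)$, a contradiction. Hence $\mathcal R_T^y<\mathcal E_T(f)$. ∎
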